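\documentclass[preprint,1p,12pt]{elsarticle}

\usepackage{amssymb,amsmath}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\adjoint}{\mathop{\&}\nolimits}
\newcommand{\iv}[1]{[\![\,#1\,]\!]}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Exact conditions for translating extended multi-adjoint logic programs into normal programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cornejo, Lobo and Medina translated extended multi-adjoint logic programs into multi-adjoint normal logic programs, with a one-to-one correspondence between stable models. Their translation uses an involutive negation, a number of new symbols that grows with the program, and discontinuous operators. We determine exactly which negations on a complete lattice allow every program to be translated so that stable models are preserved in every context. On compact convex sublattices of $\R^d$ with any continuous negation, we give such a translation that works rule by rule, adds two symbols and three rules, and preserves continuity. In the same setting, a possibly discontinuous program has a continuous normal translation, not necessarily valid in every context, if and only if its set of stable models is Borel. Two new symbols again suffice, and on the unit interval one does not.
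\end{abstract}

\end{frontmatter}

\section{Introduction}

Multi-adjoint logic programming~\cite{MOV} is a framework for rules whose truth values lie in a lattice and whose bodies are built from arbitrary order-preserving operators. Adding a negation operator gives the multi-adjoint normal logic programs (MANLPs) of~\cite{CLM18}. Cornejo, Lobo and Medina~\cite{CLM20} introduced the larger class of extended multi-adjoint logic programs (EMALPs), which may contain constraints and operators with order-reversing arguments.

Their main result, which builds on the work of Janssen et al.~\cite{Janssen}, is that every EMALP can be translated into a MANLP with a one-to-one correspondence between stable models. It has three limitations. The negation must be involutive. A new symbol is introduced for every symbol in an order-reversing position. Finally, constraints are simulated by discontinuous operators, and a continuous simulation is posed as a problem in~\cite[Section~6]{CLM20}. Later work relates MANLPs to core fuzzy answer set programs~\cite{CLM20b} and recovers the semantics of EMALPs in approximation fixpoint theory~\cite{Kettmann}. We are not aware of earlier results that determine when a translation, or a continuous translation, exists.

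This paper addresses the three limitations. We call a translation \emph{strong} if it remains correct when the same rules, free of the new symbols, are added to both programs. For an arbitrary complete lattice $L$ and negation $\neg$, we prove that every EMALP has a strong translation into a MANLP if and only if some finite power of the range of $\neg$ contains an antichain of cardinality $|L|$ (Theorem~\ref{th:general}). Involutive negations are a special case. On $[0,1]$, the condition says that $\neg$ takes uncountably many values.

Continuity is studied on compact convex sublattices of $\R^d$, ordered coordinatewise, for a class of negations that includes all the continuous ones. In this setting every EMALP has a strong, rule-by-rule translation with two new symbols and three additional rules, in which continuous rules are replaced by continuous rules (Theorem~\ref{th:two}). This solves the problem of~\cite{CLM20} on these lattices.

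In the same setting, discontinuities of the original program can often be removed too. An EMALP has a translation into a MANLP with continuous aggregators if and only if its set of stable models is Borel, and there is a similar criterion for strong translations (Theorem~\ref{th:borel}). Two new symbols suffice in both cases. On $[0,1]$ the aggregators can be taken of class $C^\infty$, and one new symbol is not enough in general (Theorem~\ref{th:sharp}).

As in~\cite{CLM20}, any order-preserving mapping may serve as an aggregator. Ours are in general not compositions of the connectives of the given program, so the results concern expressive power and not computational cost. The main tool is a coding of interpretations by points of the Baire space. For infinite two-valued programs, a connection between stable models and closed subsets of that space was established by Marek, Nerode and Remmel~\cite{MNR}.

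Section~\ref{sec:prelim} recalls the two kinds of programs and gives a test for strong translations. Section~\ref{sec:general} deals with arbitrary lattices. Section~\ref{sec:two} presents the translation with two new symbols, and Section~\ref{sec:borel} characterizes the programs with a continuous translation. Section~\ref{sec:conclusion} contains conclusions and open questions.

\section{Extended and normal multi-adjoint logic programs}\label{sec:prelim}

Throughout, $(L,\le)$ is a complete lattice with $\bot\neq\top$, endowed with one or more adjoint pairs $(\adjoint_i,\leftarrow_i)$. That is, $\adjoint_i$ is order-preserving with identity element $\top$, and $x\le(z\leftarrow_i y)$ holds if and only if $x\adjoint_i y\le z$. A \emph{negation} is an order-reversing mapping $\neg\colon L\to L$ with $\neg\bot=\top$ and $\neg\top=\bot$. Its range is denoted by $\neg L$. The order and the negation are extended to tuples componentwise.

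\begin{definition}[\cite{CLM18,CLM20}]
An \emph{EMALP} over a finite non-empty set $\Pi$ of propositional symbols is a finite set of rules
\[\langle l\leftarrow_i @^e[p_1,\dots,p_m;p_{m+1},\dots,p_n];\vartheta\rangle\]
where $p_1,\dots,p_n\in\Pi$ are distinct, $\vartheta\in L$, and $@^e\colon L^n\to L$ is order-preserving in its first $m$ arguments and order-reversing in the others. Either $l\in\Pi$, or $l\in L$ and $\vartheta=\top$. In the latter case the rule is a \emph{constraint}.

A \emph{MANLP} with negation $\neg$ is an EMALP without constraints whose bodies have the form $@[p_1,\dots,p_m,\neg p_{m+1},\dots,\neg p_n]$, where the \emph{aggregator} $@\colon L^n\to L$ is order-preserving.
\end{definition}

By the adjoint property, the weight of a rule can be absorbed into its body. We always do so, and write the rule as $l\leftarrow\beta$ with $\beta=\vartheta\adjoint_i@^e$. All the rules that we construct have weight $\top$. We write $\iv{\varphi}$ for $\top$ if the statement $\varphi$ holds, and for $\bot$ otherwise.

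The set of \emph{interpretations} is $X=L^\Pi$, and we put $I(c)=c$ for $I\in X$ and $c\in L$. We denote by $\beta(I;J)$ the value of $\beta$ when its order-preserving arguments are read from $I$ and its order-reversing arguments from $J$.

\begin{definition}[\cite{CLM20}]
An interpretation $I$ is a model of the \emph{reduct} $\PP_J$, written $I\models\PP_J$, if $\beta(I;J)\le I(l)$ for every rule $l\leftarrow\beta$ of $\PP$. We say that $J$ is a \emph{model} of $\PP$, written $J\models\PP$, if $J\models\PP_J$. It is a \emph{stable model} if it is the least model of $\PP_J$. The set of stable models is denoted by $\SM(\PP)$.
\end{definition}

The same notation is used for single rules. Monotonicity gives three facts.
\begin{itemize}
\item[(F1)] The models of $\PP_J$ are closed under non-empty infima. Hence a model $J$ of $\PP$ is stable if and only if no $I<J$ is a model of $\PP_J$.
\item[(F2)] If $J\models r$, $I\le J$, and $I$ and $J$ agree on the head of $r$, then $I\models r_J$. They always agree on the head of a constraint.
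\item[(F3)] If $\QQ$ is a MANLP and $\neg M\le\neg M'$, then every model of $\QQ_{M'}$ is a model of $\QQ_M$.
\end{itemize}

\begin{definition}
Let $\PP$ be a program over $\Pi$ and $\QQ$ a program over $\Pi\cup\Sigma$, where $\Sigma$ is a finite set of \emph{new symbols}. We say that $\QQ$ is a \emph{translation} of $\PP$ if restriction to $\Pi$ is a bijection from $\SM(\QQ)$ onto $\SM(\PP)$. It is a \emph{strong translation} if $\QQ\cup\TT$ is a translation of $\PP\cup\TT$ for every EMALP $\TT$ with no symbol from $\Sigma$.
\end{definition}

With $L$, $\neg$ and $\Pi$ fixed, a translation works \emph{rule by rule} if it adds a fixed set of rules and replaces each rule of $\PP$ by rules depending only on that rule. The result to be improved is the following.

\begin{theorem}[{\cite[Theorems 18, 19, 23 and 24]{CLM20}}]\label{th:source}
If $\neg$ is involutive, every EMALP over $\Pi$ has a translation into a MANLP with negation $\neg$ and at most $|\Pi|+2$ new symbols.
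\end{theorem}

Strong translations are a lattice-valued version of strong equivalence~\cite{LPV} with hidden symbols~\cite{JN}. The test below adapts the usual argument with SE-models~\cite{Turner} and their relativized form~\cite{EFW}. Interpretations of $\Pi\cup\Sigma$ are written as pairs.

\begin{definition}
An element $U\in L^\Sigma$ is an \emph{extension} of $J\in X$ in $\QQ$ if $(J,U)\models\QQ$ and there is no $V<U$ with $(J,V)\models\QQ_{(J,U)}$.
\end{definition}

\begin{proposition}\label{prop:test}
The program $\QQ$ is a strong translation of $\PP$ if and only if the following conditions hold.
\begin{itemize}
\item[(a)] Every model $J$ of $\PP$ has exactly one extension $U_J$, and no other interpretation has an extension.
\item[(b)] If $J\models\PP$ and $I\le J$, then $I\models\PP_J$ if and only if $(I,V)\models\QQ_{(J,U_J)}$ for some $V\le U_J$.
\end{itemize}
\end{proposition}
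\begin{proof}
Let $\TT$ be a program over $\Pi\cup\Delta$, with $\Delta$ disjoint from $\Pi\cup\Sigma$. We use $D,D'$ for elements of $L^\Delta$. If $(J,U,D)$ is a stable model of $\QQ\cup\TT$, then $U$ is an extension of $J$, because lowering $U$ does not affect $\TT$.

Assume (a) and (b), and let $(J,U,D)\in\SM(\QQ\cup\TT)$. Then $J\models\PP$ and $U=U_J$. By (b), every model $(I,D')\le(J,D)$ of $(\PP\cup\TT)_{(J,D)}$ gives a model $(I,V,D')\le(J,U,D)$ of $(\QQ\cup\TT)_{(J,U,D)}$. Thus $(I,D')=(J,D)$, and $(J,D)$ is stable. Conversely, let $(J,D)\in\SM(\PP\cup\TT)$. Then $(J,U_J,D)$ is a model of $\QQ\cup\TT$. If $(I,V,D')$ lies below it and satisfies its reduct, then $(I,D')=(J,D)$ by (b), and $V=U_J$ because $U_J$ is an extension. Hence restriction is a bijection.

Now assume that $\QQ$ is a strong translation. Take $\TT=\{p\leftarrow J(p)\mid p\in\Pi\}$. Then $J\in\SM(\PP\cup\TT)$ if and only if $J\models\PP$, and $(J,U)\in\SM(\QQ\cup\TT)$ if and only if $U$ is an extension of $J$. This gives (a).

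Condition (b) is clear for $I=J$. For $I<J$, let $x$ be the tuple of all the symbols in $\Pi$ and take
\[\TT=\{p\leftarrow I(p)\vee(J(p)\wedge\iv{x\not\le I})\mid p\in\Pi\}\]
This program has no order-reversing arguments, and its only models below $J$ are $I$ and $J$. Therefore $J\notin\SM(\PP\cup\TT)$ if and only if $I\models\PP_J$. Likewise, $(J,U_J)\notin\SM(\QQ\cup\TT)$ if and only if $(I,V)\models\QQ_{(J,U_J)}$ for some $V\le U_J$. Since $U_J$ is the only extension of $J$, (b) follows.
\qed
\end{proof}

\begin{remark}\label{rem:sep}
In all our constructions, a rule with head in $\Pi$ contains new symbols only in order-reversing positions. The second statement in (b) then says just that $I$ satisfies the reducts of the rules of $\QQ$ with head in $\Pi$. Indeed, $(I,U_J)$ satisfies the reducts of the remaining rules by (F2).
\end{remark}

\section{Translating EMALPs into MANLPs on arbitrary lattices}\label{sec:general}

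This section finds the exact hypothesis on the negation. We begin with an obstruction.

\begin{lemma}\label{lem:antichain}
Let $M$ and $M'$ be stable models of a MANLP $\QQ$. If $\neg M\le\neg M'$, then $M=M'$.
\end{lemma}
\begin{proof}
By (F3), $M'\models\QQ_M$, so $M\le M'$. Hence $\neg M'\le\neg M$, and the same argument gives $M'\le M$.
\qed
\end{proof}

Thus a MANLP can have many stable models only if a power of $\neg L$ has a large antichain. Conversely, a large antichain can be used to give a name to every interpretation. Suppose that $(e_J)_{J\in X}$ is a family in $L^k$ such that
\begin{equation}\label{eq:names}
\neg e_J\le\neg e_{J'}\quad\text{implies}\quad J=J'
\end{equation}
For $v\in L^k$, write $J\lhd v$ if $\neg e_J\le v$. The next program guesses a name and checks that it belongs to the current interpretation.

\begin{definition}\label{def:general}
Let $\PP$ be an EMALP, $x$ the tuple of symbols in $\Pi$, and $z=(z_1,\dots,z_k)$ and $u$ new symbols. The MANLP $\QQ$ contains the rules
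\begin{align}
z_i&\leftarrow\sup\{e_J(i)\mid J\lhd\neg z\}\vee\iv{x\not\le J\text{ for some }J\lhd\neg z}\label{eq:g1}\\
u&\leftarrow\iv{\neg u\ne\bot,\text{ or }J\le x\text{ for some }J\lhd\neg z}\label{eq:g2}
\end{align}
for $1\le i\le k$. For each rule $p\leftarrow\beta$ of $\PP$ with $p\in\Pi$, each constraint $r$ of $\PP$ and each $i$, it also contains
\begin{align}
p&\leftarrow\sup\{\beta(x;J)\mid J\lhd\neg z\}\label{eq:g3}\\
z_i&\leftarrow\iv{J\not\models r\text{ for some }J\lhd\neg z}\label{eq:g4}
\end{align}
\end{definition}

All these bodies are order-preserving in $x$, $\neg z$ and $\neg u$, so $\QQ$ is indeed a MANLP.

\begin{theorem}\label{th:general}
For a negation $\neg$ on a complete lattice $L$, the following statements are equivalent.
\begin{itemize}
\item[(i)] Every EMALP on $L$ has a strong translation into a MANLP with negation~$\neg$.
\item[(ii)] For some finite $k$, the set $(\neg L)^k$ contains an antichain of cardinality $|L|$.
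\end{itemize}
When they hold, the translation can be made rule by rule. If moreover $L$ is infinite, $k+1$ new symbols suffice for every program.
\end{theorem}
\begin{proof}
Assume (ii). If $L$ is infinite, then $|X|=|L|$, so a family satisfying~\eqref{eq:names} exists in $L^k$. If $L$ is finite, we obtain one by replacing the antichain with its $|\Pi|$-th power and $k$ with $k|\Pi|$. We apply Proposition~\ref{prop:test} to the program of Definition~\ref{def:general}.

Let $(z,u)$ be an extension of $I\in X$. New symbols occur in bodies only under $\neg$, so the value of each one is the supremum of the bodies of its rules. Some $J$ satisfies $J\lhd\neg z$. Otherwise $z=(\bot,\dots,\bot)$, and then every $J$ would satisfy it. For such a $J$, \eqref{eq:g1} gives $z\ge e_J$, whence $\neg z\le\neg e_J\le\neg z$. Thus $\neg z=\neg e_J$, and $J$ is unique by~\eqref{eq:names}.

Since $|X|\ge2$, condition~\eqref{eq:names} also gives $\neg e_J\ne(\bot,\dots,\bot)$, so $z\ne(\top,\dots,\top)$. By~\eqref{eq:g1} and~\eqref{eq:g4}, it follows that $I\le J$, that $J$ satisfies every constraint, and that $z=e_J$. By~\eqref{eq:g2}, $u$ is $\bot$ or $\top$, and $u=\bot$ would violate that rule. Hence $u=\top$ and $\neg u=\bot$, which forces $J\le I$. So $I=J$. The reduct of~\eqref{eq:g3} is $p\leftarrow\beta(x;J)$, and therefore $J\models\PP$.

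Conversely, if $J\models\PP$, then $(J,e_J,\top)$ is a model of $\QQ$ in which each new symbol equals the supremum of the bodies of its rules. So $(e_J,\top)$ is an extension of $J$, and (a) holds. The reducts of the rules~\eqref{eq:g3} are the rules of $\PP_J$ other than constraints. Thus (b) follows from Remark~\ref{rem:sep} and (F2).

Now assume (i). Let $\PP$ consist of the rule $p\leftarrow\iv{q'\le q}$, which is order-preserving in $q$ and order-reversing in $q'$. Let $\QQ$ be a MANLP that is a strong translation of $\PP$. Write interpretations in the order $(p,q,q')$. For $a\in L$, the interpretation $J_a=(\top,a,a)$ is a model of $\PP$. Put $M_a=(J_a,U_{J_a})$.

We claim that $a<a'$ implies $\neg M_a\not\le\neg M_{a'}$. The interpretation $I=(\bot,a,\bot)$ satisfies $I\le J_a\le J_{a'}$ and is a model of $\PP_{J_{a'}}$. By (b), some $(I,V)$ is a model of $\QQ_{M_{a'}}$. If $\neg M_a\le\neg M_{a'}$, then $(I,V)\models\QQ_{M_a}$ by (F3), and $(I,V\wedge U_{J_a})\models\QQ_{M_a}$ by (F1). By (b) again, $I\models\PP_{J_a}$, which is false. This proves the claim.

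Consequently $A=\{(a,\neg M_a)\mid a\in L\}$ is an antichain of cardinality $|L|$ in some $L^m$. Consider the EMALP over $y=(y_1,\dots,y_m)$ with the rules
\[y_i\leftarrow\sup\{e(i)\mid e\in A,\ y\le e\}\qquad(1\le i\le m)\]
Its bodies are order-reversing in all arguments, so its stable models are the solutions of $y=\sup\{e\in A\mid y\le e\}$. Every element of $A$ is a solution. For any solution $y$ the set on the right is non-empty, since otherwise $y$ would be the bottom tuple, which lies below all of $A$. An element $e$ of that set satisfies $e\le y\le e$. So the stable models are exactly the elements of $A$. By (i), some MANLP has $|L|$ stable models, and Lemma~\ref{lem:antichain} gives (ii).
\qed
\end{proof}

\begin{example}
If $\neg$ is involutive, then $\{(a,\neg a)\mid a\in L\}$ is an antichain in $(\neg L)^2$. Hence the hypothesis of Theorem~\ref{th:source} implies (ii). Condition (ii) also holds for every negation on a finite lattice, because $\{\bot,\top\}^{|L|}$ contains an antichain with $|L|$ elements. This includes finite lattices that are not self-dual, which have no involutive negation at all.
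\qed
\end{example}

\section{Translating EMALPs with two new symbols}\label{sec:two}

The operators in Definition~\ref{def:general} are discontinuous. We now construct a translation that preserves continuity, on the following lattices.

\begin{definition}
A \emph{convex lattice} is a compact convex set $L\subseteq[0,1]^d$, ordered coordinatewise, that contains $(0,\dots,0)$ and $(1,\dots,1)$ and is closed under coordinatewise minimum and maximum. A negation on $L$ is \emph{admissible} if it is Borel measurable and takes uncountably many values on the diagonal $\{(s,\dots,s)\mid s\in[0,1]\}$.
\end{definition}

Every compact convex sublattice of $\R^d$ with more than one point takes this form after deleting constant coordinates and rescaling. Examples are $[0,1]^d$ and the lattice $\{(s,s')\mid 0\le s\le s'\le1\}$ of subintervals. Every continuous negation is admissible, since it is not constant on the diagonal. An EMALP is \emph{continuous} if its bodies, with the weights absorbed, are continuous.

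Put $\gamma_0(s)=(s,\dots,s)$ and $\mu(l)=\min_i l_i$. For $1\le i\le d$ and $s\in[0,1]$, let $\gamma_i(s)$ be the least element of the compact sublattice $\{l\in L\mid l_i\ge s\}$. Then
\begin{equation}\label{eq:galois}
\gamma_0(s)\le l\iff s\le\mu(l),\qquad\qquad\gamma_i(s)\le l\iff s\le l_i
\end{equation}
The mappings $\gamma_i$ are continuous. Indeed, since $L$ is convex, their coordinates are convex and non-decreasing, and hence continuous on $[0,1)$. The limit of $\gamma_i(s)$ as $s\uparrow1$ belongs to $L$, lies below $\gamma_i(1)$ and has $i$-th coordinate $1$, so it equals $\gamma_i(1)$.

For continuous involutive negations there is an elementary solution. It combines the loop through negation used in~\cite{CLM20,Janssen} with the familiar rule $u\leftarrow\min\{1,2u\}$ that makes a symbol two-valued (see~\cite{AP}).

\begin{proposition}\label{prop:one}
Let $\neg$ be a continuous involutive negation on a convex lattice. Every continuous EMALP has a strong, rule-by-rule translation into a MANLP with continuous aggregators and one new symbol.
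\end{proposition}
\begin{proof}
Add the rule $u\leftarrow\gamma_0(\min\{1,2\mu(u)\})$, and replace each constraint $c\leftarrow\beta$ by
\[u\leftarrow\gamma_0\big((1-\mu(u))\cdot\max\{0,\beta_1-c_1,\dots,\beta_d-c_d\}\big)\]
where $u$ is an order-reversing argument. By~\eqref{eq:galois} and minimality, an extension $u$ lies on the diagonal, so the added rule gives $u\in\{\bot,\top\}$. For $u=\top$, the reducts of the displayed rules have body $\bot$, so $u$ is not minimal. The value $u=\bot$ is an extension of $J$ exactly when $J\models\PP$. Proposition~\ref{prop:test}, Remark~\ref{rem:sep} and (F2) show that the translation is strong. Finally, each body $\beta(x;y)$ equals $@[x,\neg y]$ for the continuous aggregator $@[x,v]=\beta(x;\neg v)$.
\qed
\end{proof}

The purpose of a continuous translation in~\cite{CLM20} was to apply Theorems~8 and~27 of that paper, which assert that constraint-free programs with continuous operators have stable models. Since constraints can be unsatisfiable, Proposition~\ref{prop:one} shows that those assertions fail for arbitrary continuous aggregators. We do not use them. The failure can also be seen directly.

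\begin{example}
On $[0,1]$ with $\neg s=1-s$, take the rules $p\leftarrow\min\{1,2p\}$ and $p\leftarrow\neg p$. The least model of the reduct with respect to $J$ is $1$ if $J(p)<1$, and $0$ if $J(p)=1$. Hence there is no stable model.
\qed
\end{example}

For a general negation, the value of a symbol cannot be recovered from its negation, and a different method is needed. Its first ingredient lets us specify a continuous rule by its set of models.

\begin{lemma}\label{lem:closed}
Let $E\subseteq[0,1]\times[0,1]^m$ be a closed set containing $\{1\}\times[0,1]^m$. Suppose that $(s,y)\in E$ and $y'\in[0,1]^m$ with $y'\le y$ imply $(s,y')\in E$. Then there is an order-preserving $C^\infty$ mapping $f\colon[0,1]^{1+m}\to[0,1]$ such that $f(s,y)\le s$ if and only if $(s,y)\in E$.
\end{lemma}
\begin{proof}
Let $\tilde E$ be the set of $(s,y')\in\R\times\R^m$ such that $y'\le y$ for some $(s,y)\in E$. It is closed and meets the cube exactly in $E$. The Euclidean distance $\delta$ to $\tilde E$ is non-decreasing in $y$, since $\tilde E$ is mapped into itself by translations that lower $y$.

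For $n\ge1$, let $\rho_n$ be the convolution of $\max\{0,\delta-1/n\}$ with a non-negative smooth mollifier supported in the ball of radius $1/n$. Then $\rho_n$ is smooth, non-negative and non-decreasing in $y$. It vanishes on $E$ and is positive where $\delta>2/n$. Choose $\varepsilon_n>0$ so that $\varepsilon_n\rho_n$ and its partial derivatives of order at most $n$ are bounded in absolute value by $2^{-n-1}$ on $[-1,2]^{1+m}$.

On the cube, $\rho=\sum_n\varepsilon_n\rho_n$ is smooth, vanishes exactly on $E$, and satisfies $0\le\rho\le1/2$ and $|\partial_s\rho|\le1/2$. Put $f(s,y)=s+(1-s)\rho(s,y)$. This mapping takes values in $[0,1]$, is non-decreasing in $y$, and satisfies $\partial_sf=1-\rho+(1-s)\partial_s\rho\ge0$. Moreover, $f(s,y)\le s$ exactly when $s=1$ or $\rho(s,y)=0$.
\qed
\end{proof}

We apply the lemma as follows. The variable $s$ is either $\mu(h)$ or the $i$-th coordinate of $h$, for a symbol $h$. The entries of $y$ are coordinates or $\mu$-values of symbols and negated symbols, and no symbol is used both with and without negation. By~\eqref{eq:galois}, the rule $h\leftarrow\gamma_0(f(s,y))$, respectively $h\leftarrow\gamma_i(f(s,y))$, is satisfied exactly when $(s,y)\in E$. We call it the rule with head $h$ \emph{expressing} this condition. Its aggregator is continuous, and of class $C^\infty$ if $L=[0,1]$.

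The second ingredient is a system of names. We use two classical facts about a Borel subset $Y$ of a Polish space~\cite[Theorems 13.6 and 13.7]{Kechris}.
\begin{itemize}
\item[(D1)] If $Y$ is uncountable, it contains a homeomorphic copy of the Cantor set.
\item[(D2)] There is a continuous bijection from a closed subset of the Baire space onto $Y$.
\end{itemize}
Let $\mathcal C=\{0,1\}^{\mathbb N}$, with the product topology and the lexicographic order. Let $\mathcal N\subseteq\mathcal C$ consist of the sequences with infinitely many ones. It is homeomorphic to the Baire space. Each point of $\mathcal N$ is a limit of strictly smaller points of $\mathcal C$, whereas each point outside $\mathcal N$ is the minimum or has an immediate predecessor.

Fix an admissible negation. For some coordinate $j$, the non-increasing function $\nu(s)=(\neg\gamma_0(s))_j$ has uncountable range. Note that $\nu(0)=1$ and $\nu(1)=0$. Let $\Omega$ be the set of points of $(0,1)$ at which $\nu$ is continuous and takes a value that it takes nowhere else. The complement of $\Omega$ is a countable union of points and intervals on which $\nu$ is constant. Hence $\Omega$ is Borel and uncountable.

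By (D1), $\Omega$ contains a Cantor set $K$ and a point $w_*>\max K$. Like every Cantor set in $\R$, the set $K$ is the image of an increasing homeomorphism $\kappa\colon\mathcal C\to K$. For $t\in\mathcal C$, let $\bar t$ be obtained by exchanging zeros and ones, and put
\[z_t=\kappa(t),\qquad w_t=\kappa(\bar t),\qquad a_t=\nu(z_t),\qquad b_t=\nu(w_t)\]
These four functions of $t$ are continuous with values in $(0,1)$. The functions $z_t$ and $b_t$ are strictly increasing, while $w_t$ and $a_t$ are strictly decreasing. In particular,
\begin{equation}\label{eq:code}
a_t\le a_{t'}\text{ and }b_t\le b_{t'}\quad\text{imply}\quad t=t'
\end{equation}
By linear interpolation, choose continuous strictly increasing mappings $\psi\colon[0,1]\to[0,w_*]$ and $\theta\colon[0,1]\to[0,1]$ with $\psi(a_t)=w_t$ and $\theta(b_t)=z_t$ for all $t$.

A \emph{coding} is a continuous injection $t\mapsto J_t$ from a relatively closed set $Z\subseteq\mathcal N$ into $X$. Given a coding, let $A$ be the closure of its graph in $\mathcal C\times X$. For $t\in\mathcal N$, the section $\{J\mid(t,J)\in A\}$ is $\{J_t\}$ if $t\in Z$, and is empty otherwise.

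Regard $X$ as a subset of $[0,1]^{d|\Pi|}$. Let $A^+$ be the closed set of all $(z_t,x)\in\R\times\R^{d|\Pi|}$ such that $x\ge J$ for some $(t,J)\in A$. Fix $0<\varepsilon<\min K$. For $b\in[0,1]$ and $x\in[0,1]^{d|\Pi|}$, define
\begin{align*}
\sigma(b)&=\sup\{z_t\mid t\in\mathcal C,\ b_t<b\}\\
\tau(b,x)&=\theta(b)-\min\{1,\operatorname{dist}((\theta(b),x),A^+)\}\\
\chi(b,x)&=\max\{\varepsilon b,\ \min\{\sigma(b),\tau(b,x)\}\}
\end{align*}
where $\sup\varnothing=0$ and the distance to $\varnothing$ is infinite.

The function $\sigma$ is non-decreasing and lower semicontinuous, and $\sigma(b_t)\le z_t$ with equality exactly when $t\in\mathcal N$. The function $\tau$ is continuous. It is order-preserving because the distance is $1$-Lipschitz in its first variable and non-increasing in $x$. Also, $\tau(b_t,x)\le z_t$ with equality exactly when $(z_t,x)\in A^+$. Therefore $\chi$ is order-preserving and lower semicontinuous, takes values in $[0,1]$, and satisfies
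\begin{align}
\chi(b,x)=0&\iff b=0\label{eq:chi0}\\
\chi(b_t,x)=z_t&\iff t\in Z\text{ and }x\ge J_t\label{eq:chi1}
\end{align}

Take two new symbols $\mathsf z$ and $\mathsf w$. We write $z=\mu(\mathsf z)$ and $w=\mu(\mathsf w)$, and we let $a$ and $b$ be the $j$-th coordinates of $\neg\mathsf z$ and $\neg\mathsf w$. As before, $x$ is the tuple of symbols in $\Pi$. In a reduct, $a$ and $b$ are constants, while $x$, $z$ and $w$ vary.

\begin{definition}\label{def:G}
The program $\GG$ of a coding consists of the rules expressing the following three conditions.
\begin{itemize}
\item[(G1)] With head $\mathsf w$: \ $w\ge\psi(a)$.
\item[(G2)] With head $\mathsf z$: \ $z\ge\chi(b,x)$.
\item[(G3)] With head $\mathsf w$: \ either $w=1$, or $(z,w)=(0,w_*)$, or there is $(t,J)\in A$ with $w=w_t$, $z\le z_t$ and $x\le J$.
\end{itemize}
\end{definition}

These conditions are closed, since $\psi$ is continuous, $\chi$ is lower semicontinuous and $A$ is compact. Each holds when its head variable is $1$, and each is preserved when its other variables are lowered. Hence Lemma~\ref{lem:closed} applies.

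We call a normal rule \emph{compatible} with $\GG$ if it is of one of two kinds. A rule of the first kind has head in $\Pi$ and contains $\mathsf z$ and $\mathsf w$ only under $\neg$. A rule of the second kind has the form $\mathsf w\leftarrow\gamma_0(g)$, where $g$ is a function of $w$ or of $(a,b)$, and $g\le w_*$ whenever $w=w_*$ and $b=0$. Put $U_t=(\gamma_0(z_t),\gamma_0(w_t))$.

\begin{proposition}\label{prop:core}
Let $\QQ'$ be a finite set of rules compatible with $\GG$. Then $U$ is an extension of $J$ in $\GG\cup\QQ'$ if and only if $(J,U)\models\QQ'$ and $(J,U)=(J_t,U_t)$ for some $t\in Z$.
\end{proposition}
\begin{proof}
Let $U$ be an extension of $J$. By~\eqref{eq:galois}, satisfaction of the reduct depends on the values of $\mathsf z$ and $\mathsf w$ only through $z$ and $w$. By minimality, $U=(\gamma_0(z),\gamma_0(w))$, and so $a=\nu(z)$ and $b=\nu(w)$. The only rule with head $\mathsf z$ is (G2), so minimality also gives $z=\chi(b,J)$. We examine the three alternatives in (G3).

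Suppose that $w=1$. Then $b=0$, and $z=0$ by~\eqref{eq:chi0}. Lower $w$ to $w_*$, keeping the reduct fixed. Condition (G1) still holds because $\psi\le w_*$, and (G2) is unchanged. Condition (G3) holds by its second alternative. The reduct of $\QQ'$ is still satisfied, by compatibility. This contradicts minimality.

Suppose that $(z,w)=(0,w_*)$. Since $w_*\in\Omega$, we have $b>0$. Then $z>0$ by~\eqref{eq:chi0}, a contradiction.

Thus $w=w_t$, $z\le z_t$ and $J\le J'$ for some $(t,J')\in A$. If $z<z_t$, then $a>a_t$ because $z_t\in\Omega$, and $\psi(a)>w_t$ contradicts (G1). So $\chi(b_t,J)=z=z_t$, and~\eqref{eq:chi1} gives $t\in Z$ and $J\ge J_t$. Since $t\in Z$, we have $J'=J_t$. Hence $(J,U)=(J_t,U_t)$.

Conversely, let $t\in Z$ and $(J_t,U_t)\models\QQ'$. This interpretation satisfies (G3), and it satisfies (G1) and (G2) with equality. Hence it is a model of $\GG\cup\QQ'$, and every model $(J_t,V)$ of its reduct has $V\ge U_t$.
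\qed
\end{proof}

Once the name $t$ is determined, a single continuous rule can impose a requirement that depends on $t$.

\begin{lemma}\label{lem:visible}
Let $B$ be closed in $Z\times X$, with sections $B_t=\{I\mid(t,I)\in B\}$, and let $p\in\Pi$. There is a compatible rule $r(B,p)$ with head $p$ and a continuous aggregator, of class $C^\infty$ if $L=[0,1]$, with the following property. For $t\in Z$, an interpretation $x\in X$ satisfies its reduct with respect to $(J_t,U_t)$ if and only if, for each $i\in\{1,\dots,d\}$,
\begin{equation}\label{eq:visible}
x(p)_i=1\quad\text{or}\quad x(p)_i=I(p)_i\text{ for some }I\in B_t\text{ with }x\le I
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar B$ be the closure of $B$ in $\mathcal C\times X$. It is compact, and its section at $t\in Z$ is $B_t$. For each $i$, consider the condition that $x(p)_i=1$ or there is $(t',I)\in\bar B$ with
\[x(p)_i=I(p)_i,\qquad x\le I,\qquad a\le a_{t'},\qquad b\le b_{t'}\]
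It satisfies the hypotheses of Lemma~\ref{lem:closed} with $s=x(p)_i$. At $(a,b)=(a_t,b_t)$ it is equivalent to~\eqref{eq:visible}, by~\eqref{eq:code}. Let the body of $r(B,p)$ be the supremum of the bodies of the $d$ rules expressing these conditions.
\qed
\end{proof}

\begin{theorem}\label{th:two}
Let $\neg$ be an admissible negation on a convex lattice $L$. Every EMALP $\PP$ has a strong, rule-by-rule translation into a MANLP with two new symbols and at most $|\PP|+3$ rules, in which only the new symbols are negated. If $\PP$ is continuous, then the aggregators of the translation are continuous, and of class $C^\infty$ when $L=[0,1]$.
\end{theorem}
\begin{proof}
By (D2), choose a coding whose image is all of $X$, and let $\GG$ be its program. We replace each rule $r$ of $\PP$ by one compatible rule $r^*$.

Let $r$ be $p\leftarrow\beta$ with $p\in\Pi$. We require that, for $t\in Z$ and $x\in X$, the reduct of $r^*$ with respect to $(J_t,U_t)$ be satisfied by $x$ exactly when $x\models r_{J_t}$. If $\beta$ is not continuous, take
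\[r^*:\quad p\leftarrow\sup\{\beta(x;J_t)\mid t\in Z,\ a_t\le a,\ b_t\le b\}\]
which has this property by~\eqref{eq:code}. If $\beta$ is continuous, then $B=\{(t,I)\mid I\models r_{J_t}\}$ is closed in $Z\times X$, and we take $r^*=r(B,p)$. Every $x\in B_t$ satisfies~\eqref{eq:visible} with $I=x$. Conversely, \eqref{eq:visible} implies $\beta(x;J_t)_i\le x(p)_i$. This is trivial if $x(p)_i=1$, and otherwise
\[\beta(x;J_t)_i\le\beta(I;J_t)_i\le I(p)_i=x(p)_i\]

Now let $r$ be a constraint. We require that, for $t\in Z$, $(J_t,U_t)\models r^*$ exactly when $J_t\models r$. If $r$ is not continuous, take
\[r^*:\quad\mathsf w\leftarrow\iv{a_t\le a,\ b_t\le b\text{ and }J_t\not\models r\text{ for some }t\in Z}\]
It has the required property by~\eqref{eq:code} and $w_t<1$, and it is compatible because every $b_t$ is positive. If $r$ is continuous, let $r^*$ be the rule with head $\mathsf w$ expressing
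\[w\in\{1,w_*\}\cup\overline{\{w_t\mid t\in Z,\ J_t\models r\}}\]
This rule is compatible. It has the required property because $\{t\in Z\mid J_t\models r\}$ is closed in $Z$.

Let $\QQ=\GG\cup\{r^*\mid r\in\PP\}$. Each $J\in X$ equals $J_t$ for exactly one $t\in Z$. By Proposition~\ref{prop:core}, its only possible extension is $U_t$, and $U_t$ is an extension exactly when $J\models\PP$. This is condition (a) of Proposition~\ref{prop:test}. Condition (b) follows from the first requirement, Remark~\ref{rem:sep} and (F2).
\qed
\end{proof}

On the unit interval, the hypothesis on the negation is necessary, and the number of new symbols cannot be lowered at this level of generality.

\begin{corollary}\label{cor:interval}
Let $\neg$ be a negation on $[0,1]$.
\begin{itemize}
\item Every EMALP has a translation into a MANLP with negation $\neg$ if and only if $\neg$ has uncountable range.
\item If $\neg$ is not injective, some continuous EMALP has no such translation with fewer than two new symbols.
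\end{itemize}
\end{corollary}
\begin{proof}
Monotone real functions are Borel, so Theorem~\ref{th:two} applies when the range is uncountable. If it is countable, every MANLP has countably many stable models by Lemma~\ref{lem:antichain}, while $\{p\leftarrow1-q,\ q\leftarrow1-p\}$ has uncountably many.

Suppose that $\neg s=\neg s'$ with $s<s'$. Let $g\colon[0,1]\to[0,1]$ be continuous and non-increasing, with $g(s)=s'$ and $g(s')=s$. Then $(s,s')$ and $(s',s)$ are stable models of $\{p\leftarrow g(q),\ q\leftarrow g(p)\}$. In a translation with at most one new symbol, the two corresponding stable models would have comparable negations. This contradicts Lemma~\ref{lem:antichain}.
\qed
\end{proof}

\section{Translating discontinuous EMALPs into continuous MANLPs}\label{sec:borel}

In the previous section the coding did not depend on the program. By adapting it to the program, we can make discontinuous data depend continuously on the name $t$. This section determines exactly when that is possible.

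We use two more classical facts~\cite[Theorems 15.1, 28.8 and 14.12]{Kechris}. Here $\mathcal K(X)$ is the Polish space of compact subsets of $X$, with the Hausdorff metric.
\begin{itemize}
\item[(D3)] If a continuous mapping between Polish spaces is injective on a Borel set, then the image of that set is Borel.
\item[(D4)] If $H\subseteq X\times X$ is Borel and its \emph{sections} $H_J=\{I\mid(I,J)\in H\}$ are compact, then $J\mapsto H_J$ is a Borel mapping into $\mathcal K(X)$. In particular, its graph is Borel.
\end{itemize}
Following~\cite{Turner}, the set of \emph{SE-models} of an EMALP $\PP$ is
\[\SE(\PP)=\{(I,J)\in X\times X\mid I\le J,\ J\models\PP,\ I\models\PP_J\}\]

\begin{theorem}\label{th:borel}
Let $\neg$ be an admissible negation on a convex lattice $L$, and let $\PP$ be any EMALP over $\Pi$.
\begin{itemize}
\item[(1)] $\PP$ has a translation into a MANLP with continuous aggregators if and only if $\SM(\PP)$ is Borel.
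\item[(2)] $\PP$ has a strong translation into a MANLP with continuous aggregators if and only if $\SE(\PP)$ is Borel and has closed sections.
\end{itemize}
In both cases the translation can be chosen with two new symbols and $|\Pi|+3$ rules, with only the new symbols negated, and with $C^\infty$ aggregators if $L=[0,1]$.
\end{theorem}
\begin{proof}
We first prove sufficiency. In case (1), put $Y=\SM(\PP)$ and $H_J=\{J\}$. In case (2), let $Y=\{J\mid(J,J)\in\SE(\PP)\}$, which is the set of models of $\PP$, and let $H_J$ be the section of $\SE(\PP)$ at $J$. In both cases $Y$ is Borel. For $J\in Y$, the set $H_J$ is compact, has greatest element $J$, and is closed under binary infima by (F1).

By (D4), $\{(J,H_J)\mid J\in Y\}$ is Borel in $X\times\mathcal K(X)$. By (D2), it is the image of a relatively closed set $Z\subseteq\mathcal N$ under a continuous bijection $t\mapsto(J_t,H_{J_t})$. Then $t\mapsto J_t$ is a coding with image $Y$. Since $t\mapsto H_{J_t}$ is continuous, $B=\{(t,I)\mid I\in H_{J_t}\}$ is closed in $Z\times X$. Let $\GG$ be the program of this coding, and put
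\[\QQ=\GG\cup\{r(B,p)\mid p\in\Pi\}\]

Let $t\in Z$ and $x\in X$ with $x\le J_t$. We claim that $x$ satisfies the reducts of all the rules $r(B,p)$ with respect to $(J_t,U_t)$ if and only if $x\in H_{J_t}$. If $x\in H_{J_t}$, take $I=x$ in~\eqref{eq:visible}. Conversely, suppose that~\eqref{eq:visible} holds for all $p$ and $i$. Then for each pair $(p,i)$ there is $I_{p,i}\in H_{J_t}$ with $x\le I_{p,i}$ and $I_{p,i}(p)_i=x(p)_i$. When $x(p)_i=1$, we may take $I_{p,i}=J_t$. The infimum of these finitely many interpretations is $x$, so $x\in H_{J_t}$.

In particular, $(J_t,U_t)$ satisfies every $r(B,p)$. By Proposition~\ref{prop:core}, the interpretations with an extension are exactly the $J_t$, and the only extension of $J_t$ is $U_t$. In case (2), this is condition (a) of Proposition~\ref{prop:test}, and (b) follows from the claim and Remark~\ref{rem:sep}.

In case (1), every stable model of $\QQ$ has the form $(J_t,U_t)$. Conversely, each $(J_t,U_t)$ is stable. Indeed, a model $(I,V)\le(J_t,U_t)$ of its reduct has $I=J_t$ by the claim, and then $V=U_t$. Hence $\QQ$ is a translation of $\PP$.

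For necessity, let $\QQ$ be a MANLP over $\Pi\cup\Sigma$ with continuous aggregators, and put $X'=L^{\Pi\cup\Sigma}$. Let $W$ be the set of $(N,v)\in X'\times X'$ such that $N$ satisfies all the rules of $\QQ$ when each $\neg q$ is replaced by $v(q)$. It is compact, and $N\models\QQ_M$ if and only if $(N,\neg M)\in W$.

For $\Lambda\subseteq\Pi\cup\Sigma$, let $W_\Lambda$ be the set of $(M,v)$ for which some $N<M$ agrees with $M$ outside $\Lambda$ and satisfies $(N,v)\in W$. It is a projection of a relatively open subset of a compact metric space, so it is $\sigma$-compact. Consider the preimage of $W\setminus W_\Lambda$ under the Borel mapping $M\mapsto(M,\neg M)$. For $\Lambda=\Pi\cup\Sigma$ it is $\SM(\QQ)$. For $\Lambda=\Sigma$ it is the set $F$ of pairs $(J,U)$ such that $U$ is an extension of $J$. Hence both sets are Borel.

If $\QQ$ is a translation of $\PP$, then $\SM(\PP)$ is an injective projection of $\SM(\QQ)$, and it is Borel by (D3).

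If $\QQ$ is a strong translation, consider the triples $(I,J,U)$ such that $(J,U)\in F$, $I\le J$, and $((I,V),\neg(J,U))\in W$ for some $V\le U$. The last condition says that $(I,U,\neg(J,U))$ belongs to a compact set, so these triples form a Borel set. By Proposition~\ref{prop:test}, deleting $U$ maps this set bijectively onto $\SE(\PP)$, which is therefore Borel by (D3). By (b), each non-empty section of $\SE(\PP)$ is a projection of a compact set, so it is closed.
\qed
\end{proof}

\begin{corollary}\label{cor:lsc}
Under the hypotheses of Theorem~\ref{th:borel}, suppose that all the bodies of $\PP$ are Borel. Suppose also that, for each rule $p\leftarrow\beta$ with $p\in\Pi$ and each $J$, the coordinates of $\beta(\,\cdot\,;J)$ are lower semicontinuous. Then $\PP$ has a strong translation into a MANLP with continuous aggregators and two new symbols.
\end{corollary}
\begin{proof}
The set $\SE(\PP)$ is defined by finitely many inequalities between Borel functions. By (F2), its section at a model $J$ is defined by $I\le J$ and the closed conditions $\beta(I;J)\le I(p)$.
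\qed
\end{proof}

Thus no continuity is needed in constraints or in order-reversing arguments. The next two examples show what can go wrong in order-preserving arguments.

\begin{example}
On $[0,1]$, Corollary~\ref{cor:lsc} applies to the rules $p\leftarrow\iv{q>1/2}$ and $p\leftarrow\iv{q\le1/2}$. The program $\{p\leftarrow\iv{q\ge1/2}\}$ has one stable model, so it has a translation with continuous aggregators. It has no strong one, because its section at $J=(1,1)$ is $\{(p,q)\mid p=1\text{ or }q<1/2\}$, which is not closed.
\qed
\end{example}

\begin{example}
Borel bodies do not guarantee a Borel set of stable models. Enumerate the rational numbers in $(0,1)$ as $s_1,s_2,\dots$. If $p=\sum_{n\ge1}2t_n3^{-n}$ with all $t_n\in\{0,1\}$, put $O_p=\{s_n\mid t_n=1\}$. For other $p\in[0,1]$, put $O_p=\varnothing$. The mapping
\[\beta(p,q,h)=\begin{cases}0&\text{if }p+q<1\\ \inf(\{s\in O_p\mid s>h\}\cup\{1\})&\text{if }p+q=1\\ 1&\text{if }p+q>1\end{cases}\]
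is Borel and order-preserving. Consider the program
\[\PP=\{p\leftarrow1-q,\quad q\leftarrow1-p,\quad h\leftarrow\beta(p,q,h),\quad 0\leftarrow1-h\}\]
A value $h<1$ satisfies $\beta(p,1-p,h)\le h$ exactly when it is the limit of a strictly decreasing sequence in $O_p$. Hence the stable models are the triples $(p,1-p,1)$ for which $O_p$ is well-ordered. By the Lusin--Sierpi\'nski theorem, the well-ordered sets of rationals do not form a Borel family (see~\cite[Section 27.C]{Kechris}). So $\SM(\PP)$ is not Borel, and $\PP$ has no translation into a MANLP with continuous aggregators, however many new symbols are allowed.
\qed
\end{example}

Proposition~\ref{prop:one} might suggest that one new symbol is enough in Theorem~\ref{th:borel} when the negation is well behaved. This fails even for $\neg s=1-s$.

\begin{theorem}\label{th:sharp}
There is an EMALP $\PP$ on $[0,1]$ such that $\SM(\PP)$ is Borel, $\SE(\PP)$ is Borel with closed sections, and the following holds for every negation. No MANLP with continuous aggregators and at most one new symbol is a translation of $\PP$.
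\end{theorem}
\begin{proof}
The Borel hierarchy on $[0,1]$ is strict~\cite[Theorem 22.4]{Kechris}, so there is a Borel set $S\subseteq[0,1]$ that is not $\mathbf\Pi^0_6$. Let $\PP$ consist of $p\leftarrow1-q$, $q\leftarrow1-p$ and the constraint
\[0\leftarrow\iv{p+q>1,\text{ or }p+q=1\text{ and }p\notin S}\]
whose body is order-preserving. The models of $\PP$ are the pairs $(s,1-s)$ with $s\in S$, and all of them are stable. Hence $\SE(\PP)=\{(J,J)\mid J\in\SM(\PP)\}$ is Borel with closed sections, and $\SM(\PP)$ is Borel but not $\mathbf\Pi^0_6$.

Suppose that $\QQ$ is a MANLP with continuous aggregators and one new symbol $u$, and that it is a translation of $\PP$. The case of no new symbol reduces to this one by adding an unused symbol. Let $T(N,v)$ assign to each symbol the maximum of the bodies of its rules, or $0$ if there are none, with symbols read from $N$ and negated symbols from $v$. The mapping $T$ is continuous and order-preserving. Thus the least model $\Gamma(M)$ of $\QQ_M$ is the limit of the iterates of $T(\,\cdot\,,\neg M)$ starting from $0$, and $\Gamma$ is order-reversing.

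The negation is a monotone real function, so it is of Baire class~$1$. Each iterate is therefore of Baire class~$1$ in $M$, and $\Gamma$ is of Baire class~$2$. Under a mapping of Baire class~$2$, preimages of open sets are $\mathbf\Sigma^0_3$~\cite[Theorem 24.3]{Kechris}. In particular, $\SM(\QQ)=\{M\mid\Gamma(M)-M=0\}$ is $\mathbf\Pi^0_3$. Define
\[g(J)=\sup\{s\in[0,1]\mid s\text{ is rational and }\Gamma(J,s)(u)>s\}\]
with $\sup\varnothing=0$. Suppose that $(J,s_0)$ is stable. For $s<s_0$ we have $\Gamma(J,s)(u)\ge s_0>s$, and for $s\ge s_0$ we have $\Gamma(J,s)(u)\le s_0\le s$. So $s_0=g(J)$. It follows that $\SM(\PP)$ is the preimage of $\SM(\QQ)$ under $J\mapsto(J,g(J))$.

Each set $\{g>\alpha\}$ is $\mathbf\Sigma^0_3$, so each set $\{g<\alpha\}=\bigcup_n\{g\le\alpha-1/n\}$ is $\mathbf\Sigma^0_4$. Hence, under $J\mapsto(J,g(J))$, preimages of open sets are $\mathbf\Sigma^0_4$ and preimages of $\mathbf\Pi^0_3$ sets are $\mathbf\Pi^0_6$. So $\SM(\PP)$ is $\mathbf\Pi^0_6$, a contradiction.
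\qed
\end{proof}

\section{Conclusions and future work}\label{sec:conclusion}

The involutive negation in the translation theorem of~\cite{CLM20} has been replaced by an antichain condition, which is necessary and sufficient for strong translations on every complete lattice. On convex lattices with an admissible negation, two new symbols suffice for every program and continuity can be preserved. In that setting, the programs with a continuous normal translation are exactly those whose set of stable models is Borel. On $[0,1]$, neither the hypothesis on the negation nor the number two can be improved in this characterization.

Three questions remain open. The lower bounds on the number of new symbols were proved only on $[0,1]$, and one symbol might suffice on some convex lattices of higher dimension. The continuous constructions use the coordinatewise order, and we do not know to which other compact lattices they extend. Finally, it would be useful to know how many new symbols are needed when the aggregators must be composed from a fixed finite family of connectives.

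\end{document}
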